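# Isotonic FlipFlop: Near-Optimal Kronecker Hessians for Quantization Without Waterfilling

Claude

*Autonomous unpublished manuscript*

## Abstract

Which Kronecker-factored Hessian should two-sided GPTQ use when all weights share one grid step? With waterfilling scales, Birnick and Saab showed that the best choice is the FlipFlop Hessian. On a uniform grid the problem is different. In a fixed basis, it is NP-hard to find factors that improve noticeably on round-to-nearest, even when some factors reach the lower bound imposed by damping. After a random rotation, however, a geodesically convex relaxation becomes asymptotically exact. We solve this relaxation by inserting an isotonic regression of the Cholesky pivots into the flip-flop iteration. For every damped Hessian, polylogarithmically many iterations come within a factor $1+o(1)$ of the least high-rate distortion of any Kronecker pair. In the same setting, the FlipFlop and Frobenius Hessians can miss the optimum by unbounded factors.

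## 1 Introduction

*Post-training quantization* replaces a weight matrix $W\in\mathbb R^{m\times n}$ by a matrix $V$ with entries on a grid. To second order, the resulting loss is a quadratic form in $\operatorname{vec}(V-W)$, with a Hessian $H\in\mathbb R^{mn\times mn}$ that is too large to factorize. GPTQ (Frantar et al., 2023) rounds the weights sequentially and compensates for each error using a structured substitute for $H$. Two developments lead to our question.

1. **Two-sided error feedback.** GPTQ can be run efficiently with any Kronecker product $A\otimes B$ (Kim et al., 2025; Tseng et al., 2025; Birnick and Saab, 2026b; Chen et al., 2026). The factors are commonly chosen by moment matching or by minimizing $\|H-A\otimes B\|_F$.

2. **An exact criterion under waterfilling.** Birnick and Saab (2026a) give each row and column its own grid step, extending Lifar et al. (2026). They show that the best factors then minimize a mismatch factor $\Phi$, which the flip-flop iteration of Dutilleul (1999) does.

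The second result needs the freedom to distribute rate unevenly. Many quantizers do not have this freedom. They apply a random rotation and then use the same precision everywhere (Chee et al., 2023; Tseng et al., 2025). We ask which factors are optimal on such a uniform grid, and whether they can be found.

Our only parameter is $\kappa$, the ratio of the *mean* eigenvalue of $H$ to the smallest one. Damping any positive semidefinite matrix by $\delta$ times its mean diagonal gives $\kappa\le1+1/\delta$, whatever its rank and however large its outliers. Our contributions are as follows.

1. **Hardness in a fixed basis.** Round-to-nearest is within a factor $\kappa$ of the best Kronecker pair. Achieving a smaller constant factor is NP-hard, even for Fisher matrices (Theorem 3.1).

2. **The isotonic FlipFlop Hessian.** We introduce a relaxation that constrains all leading minors, where FlipFlop constrains only the determinant. A small modification of the flip-flop iteration solves it, and certifies a lower bound on the optimum in any basis (Theorem 4.4).

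3. **Global optimality after rotation.** Our main result is that, for every $H$, a Haar rotation makes this iteration near-optimal for the original nonconvex problem (Theorem 5.1). The comparison is with the best pair chosen with full knowledge of $H$ and of the rotation.

4. **Separation from earlier choices.** After rotation, the FlipFlop Hessian can lose a factor of order $\sqrt\kappa$, and the Frobenius Hessian a factor of order $\kappa$ (Proposition 6.1).

For one-sided losses, Chee et al. (2023) identified the optimal feedback matrix. Its behavior under rotation was studied by Ordentlich and Polyanskiy (2026) and Li (2026). Those analyses concern the pivots of a *fixed* rotated matrix, whereas our optimal factors themselves depend on the rotation. For two-sided rounding, Tseng et al. (2025) bound the error using the cosine similarity of $H$ and $A\otimes B$, and Toftrup et al. (2026) propose further moment-based factors. We know of no earlier guarantee relative to the best Kronecker pair on a uniform grid.

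Geodesic convexity of Kronecker covariance fitting is due to Wiesel (2012). The Lagrangian of our relaxation is, up to normalization, the objective behind the capacity for operator scaling with specified marginals of Franks (2018); see also Hirai (2022). Here the marginals are unknown, and the main work is to prove that the relaxation is nearly tight.

Section 2 fixes the setting and Section 3 proves hardness. Section 4 presents the algorithm, Section 5 proves its near-optimality, and Section 6 compares it with earlier choices.

## 2 Setting and Background

*Notation.* Throughout, $m,n\ge2$ and $N=\min(m,n)$. Logarithms are natural, and $H[z]=z^THz$. For vectors, $\langle a\rangle$ is the average of the entries and $\langle a,b\rangle$ is the average of the products $a_jb_j$. The norm $\|a\|_1$ is not normalized.

For $S\succ0$, let $\Delta_k(S)$ be the $k$th leading principal minor, with $\Delta_0=1$. The *pivots* of $S$ are $d_k(S)=\Delta_k(S)/\Delta_{k-1}(S)$. Let $U_S$ be the unit upper-triangular matrix with $U_S^TSU_S=\operatorname{diag}(d(S))$. Then

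$$
d_k(S)=\min\{u^TSu:\ u\in e_k+\operatorname{span}(e_1,\dots,e_{k-1})\},\tag{1}
$$

and column $k$ of $U_S$ attains the minimum. In particular, $\lambda_{\min}(S)\le d_k(S)\le S_{kk}$.

### 2.1 Two-Sided GPTQ on a Uniform Grid

We number rows and columns so that GPTQ proceeds from the last index to the first. With factors $A,B$ and grid $\gamma\mathbb Z$, its output satisfies $V-W=U_BEU_A^T$, where $E$ collects the scalar rounding errors. Define

$$
J(P,Q)=\frac{\operatorname{tr}(H(P\otimes Q))}{mn},\qquad 
\mathcal D(A,B)=J(U_AU_A^T,\,U_BU_B^T).
$$

For iid Gaussian weights, as $\gamma\to0$,

$$
\frac1{mn}\,\mathbb E\,H[\operatorname{vec}(V-W)]=\frac{\gamma^2}{12}\,\mathcal D(A,B)\,(1+o(1)),
$$

and the entropy-coded rate is asymptotically independent of $A,B$. This is Theorem 4.1 of Birnick and Saab (2026a), applied to $(U_AU_A^T)^{-1}$ and $(U_BU_B^T)^{-1}$. These factors give the same feedback as $A,B$, and their waterfilling scales are uniform. Our problem is therefore

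$$
\mathrm{OPT}=\inf_{A,B\succ0}\mathcal D(A,B).
$$

We normalize $\lambda_{\min}(H)=1$, so that $\kappa=\operatorname{tr}H/(mn)$. Since $J(P,Q)\ge\operatorname{tr}P\operatorname{tr}Q/(mn)$,

$$
1\le\mathrm{OPT}\le\mathcal D(I,I)=\kappa.\tag{2}
$$

The pair $(I,I)$ is round-to-nearest.

### 2.2 The FlipFlop Hessian

Define linear maps $T_1,T_2$ between symmetric matrices by

$$
J(P,Q)=\tfrac1n\operatorname{tr}(T_1(Q)P)=\tfrac1m\operatorname{tr}(T_2(P)Q).
$$

Both preserve the positive semidefinite order. For a Fisher matrix $H=\mathbb E[xx^T\otimes gg^T]$, they are the calibration averages

$$
T_1(Q)=\tfrac1m\mathbb E[(g^TQg)\,xx^T],\qquad T_2(P)=\tfrac1n\mathbb E[(x^TPx)\,gg^T].
$$

The FlipFlop Hessian minimizes $J(A^{-1},B^{-1})$ subject to $\det A,\det B\le1$. It satisfies $A\propto T_1(B^{-1})$ and $B\propto T_2(A^{-1})$.

### 2.3 Random Rotations

To *rotate* $H$ means to replace it by $(O_1\otimes O_2)^TH(O_1\otimes O_2)$, where $O_1\in O(n)$ and $O_2\in O(m)$ are independent and Haar distributed. This amounts to quantizing $O_2^TWO_1$, and it leaves $\kappa$ unchanged. After a rotation, $J$, $\mathcal D$ and $\mathrm{OPT}$ refer to the rotated Hessian.

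## 3 Hardness in a Fixed Basis

It is NP-hard to tell the two ends of (2) apart.

**Theorem 3.1.** *Fix rational $\kappa_0>1$ and $\varepsilon>0$. Consider Hessians $H=I+\sum_tc_t\,x_tx_t^T\otimes g_tg_t^T$ with $m=n$ and $\kappa\le\kappa_0+\varepsilon$, given by rational vectors $x_t,g_t$ and rational weights $c_t\ge0$. It is NP-hard to distinguish $\mathrm{OPT}\le1+\varepsilon$ from $\mathrm{OPT}\ge\kappa_0-\varepsilon$.*

*Proof.* We reduce from 3-colorability of a graph on vertices $1,\dots,k$. Put $o=2k+2$. We choose $\delta\in(0,1)$ and $n>o$ below. On $\mathbb R^n$, define the linear forms

$$
z(u)=\delta u_{2k+1},\quad f_{a,1}(u)=\delta u_{2a-1},\quad f_{a,2}(u)=\delta u_{2a},\quad f_{a,3}=z-f_{a,1}-f_{a,2}.
$$

Call $((a,c),(b,c'))$ *forbidden* if $a=b$ and $c\ne c'$, or if $ab$ is an edge and $c=c'$. Fix a positive integer $M$ with $(\kappa_0-1)/(M+1)\le\varepsilon$, and set

$$
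\begin{aligned}
\phi(u,v)={}&\tfrac12(u_o-z(u))^2(v_o+z(v))^2+\tfrac12(u_o+z(u))^2(v_o-z(v))^2\\
&+81M\sum_{\text{forbidden}}f_{a,c}(u)^2f_{b,c'}(v)^2 .
\end{aligned}
$$

Each term is a nonnegative multiple of some $(x^Tu)^2(g^Tv)^2$. Hence $\phi(u,v)=H_0[u\otimes v]$ for a nonnegative combination $H_0$ of matrices $xx^T\otimes gg^T$. Let $H=I+(\kappa_0-1)n^2H_0$. If $u^j,v^i$ are the columns of $U_A,U_B$, then

$$
\mathcal D(A,B)=\frac{\|U_A\|_F^2\|U_B\|_F^2}{n^2}+(\kappa_0-1)\sum_{j,i}\phi(u^j,v^i).
$$

Every linear form in $\phi$ is at most $\delta$ in absolute value on $e_j$ for $j<o$, and vanishes on $e_j$ for $j>o$. Since $\phi(e_o,e_o)=1$, we have $\kappa=\kappa_0+O(k^4\delta^2)$.

*Colorable graphs.* Choose $u$ with $u_o=1$, earlier entries in $\{0,1/\delta\}$ and later entries zero, so that $z(u)=1$ and $f_{a,c}(u)$ indicates whether $a$ has color $c$. Then $\phi(u,u)=0$. Let $U$ be the identity with column $o$ replaced by $u$, and take $A=B=(UU^T)^{-1}$. Every form is at most $2$ in absolute value on $u$, so

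$$
\mathcal D(A,B)\le\Big(1+\frac{2k+1}{n\delta^2}\Big)^2+O(k^4\delta^2).
$$

Choose $1/\delta$ and then $n$ polynomially large in $k$. This gives $\kappa\le\kappa_0+\varepsilon$ and $\mathrm{OPT}\le1+\varepsilon$.

*Non-colorable graphs.* For arbitrary $A,B$, put $u=u^o$, $v=v^o$, $\alpha=z(u)$ and $\beta=z(v)$. For each vertex $a$, there are colors $c(a),c'(a)$ with $|f_{a,c(a)}(u)|\ge|\alpha|/3$ and $|f_{a,c'(a)}(v)|\ge|\beta|/3$. Either the two colorings disagree somewhere, or they share a monochromatic edge. In both cases they select a forbidden pair. Using $u_o=v_o=1$,

$$
\phi(u,v)\ge(1-\alpha\beta)^2+(\alpha-\beta)^2+M\alpha^2\beta^2\ge\frac M{M+1}.
$$

Hence $\mathcal D(A,B)\ge\kappa_0-\varepsilon$. ∎

## 4 The Isotonic FlipFlop Hessian

### 4.1 A Convex Relaxation

We always factor $P=XX^T$ and $Q=YY^T$ with $X,Y$ upper triangular and with positive diagonal. Define

$$
\ell_j(P)=-\log X_{jj}^2=\log d_j(P^{-1}).
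$$

The matrix $P$ describes the error covariance of GPTQ when the step of column $j$ is multiplied by $e^{-\ell_j/2}$. Thus $\ell_j/2$ is the extra rate given to that column. A uniform grid requires $\ell=0$, while waterfilling requires only $\sum_j\ell_j\le0$. Between these we place

$$
\mathcal C_n=\Big\{P\succ0:\ \sum_{j\le k}\ell_j(P)=\log\Delta_k(P^{-1})\le0\ \text{ for } k=1,\dots,n\Big\},
$$

and define

$$
\mathrm{REL}=\inf_{P\in\mathcal C_n,\ Q\in\mathcal C_m}J(P,Q)\ \le\ \mathrm{OPT}.
$$

We will often sum by parts, with $p_{n+1}=0$:

$$
\sum_jp_j\,\ell_j(P)=\sum_k(p_k-p_{k+1})\log\Delta_k(P^{-1}).\tag{3}
$$

The following facts about geodesics are standard.

**Lemma 4.1.** *Let $P=XX^T$ and $P_s=Xe^{s\Sigma}X^T$, with $\Sigma$ symmetric.*

*(a) If $P_0,P_1\in\mathcal C_n$, then $P_s\in\mathcal C_n$ for $0\le s\le1$.*

*(b) If $p\ge0$ is nonincreasing, then $\langle p,\ell(P_1)-\ell(P)\rangle\ge-\langle p,\operatorname{diag}\Sigma\rangle$.*

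*(c) $\|\ell(P_1)-\ell(P)\|_1\le\operatorname{tr}|\Sigma|$.*

*Proof.* Multiplying triangular factors gives $\ell(P_s)=\ell(P)+\ell(e^{s\Sigma})$. By Cauchy–Binet, $\Delta_k(e^{-s\Sigma})$ is a nonnegative combination of exponentials in $s$. Its logarithm is therefore convex, which proves (a).

Let $w_1(s),\dots,w_n(s)$ be the Gram–Schmidt orthonormalization of the columns of $e^{-s\Sigma/2}$. Differentiating the Gram determinant gives

$$
\frac d{ds}\log\Delta_k(e^{-s\Sigma})=-\sum_{j\le k}w_j(s)^T\Sigma\, w_j(s).
$$

Since $w_j(0)=e_j$, convexity and (3) give (b). Integrating $\sum_j|w_j^T\Sigma w_j|\le\operatorname{tr}|\Sigma|$ over $s\in[0,1]$ gives (c). ∎

### 4.2 Pooling the Pivots

For $S\succ0$, define the *pooled pivots* $\bar d=\bar d(S)$ by requiring $k\mapsto\sum_{j\le k}\log\bar d_j$ to be the least concave majorant of $k\mapsto\log\Delta_k(S)$ on $\{0,\dots,n\}$. Then $\bar d$ is nonincreasing, and it arises from $d=d(S)$ by replacing certain runs by their geometric means. This is isotonic regression of $\log d$, computed in linear time by pooling adjacent violators (Ayer et al., 1955). Put

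$$
\operatorname{Iso}(S)=U_S\operatorname{diag}(\bar d/d)\,U_S^T.
$$

For $P=\operatorname{Iso}(S)=XX^T$ we have $X^TSX=\operatorname{diag}(\bar d)$ and $\ell(P)=\log(d/\bar d)$. The majorant touches the original function at its endpoints and corners, so

$$
\sum_{j\le k}\ell_j(P)\le0,\quad\text{with equality if }k=n\text{ or }\bar d_k>\bar d_{k+1}.\tag{4}
$$

**Lemma 4.2.** *$\operatorname{Iso}(S)$ is the unique minimizer of $\operatorname{tr}(SP)$ over $\mathcal C_n$.*

*Proof.* Let $P=\operatorname{Iso}(S)=XX^T$, and let $P'=Xe^\Sigma X^T\in\mathcal C_n$. By (3) and (4), $\langle\bar d,\ell(P')\rangle\le0=\langle\bar d,\ell(P)\rangle$. Lemma 4.1(b) gives $\sum_j\bar d_j\Sigma_{jj}\ge0$. Since $e^\Sigma\succeq I+\Sigma$,

$$
\operatorname{tr}(SP')=\operatorname{tr}(\operatorname{diag}(\bar d)\,e^\Sigma)\ge\sum_j\bar d_j(1+\Sigma_{jj})\ge\operatorname{tr}(SP).
$$

The first inequality is strict unless $\Sigma=0$. ∎

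Alternating minimization of the relaxation thus takes the following form.

> **Algorithm 1: Isotonic FlipFlop**
>
> **Input:** the maps $T_1,T_2$ and a number of iterations $t$.
>
> Set $Q_0\leftarrow I_m$. For $i=1,\dots,t$:
>
> - $A_i\leftarrow T_1(Q_{i-1})$ and $P_i\leftarrow\operatorname{Iso}(A_i)$.
> - $B_i\leftarrow T_2(P_i)$ and $Q_i\leftarrow\operatorname{Iso}(B_i)$.
>
> **Output:** $A_t,B_t$.

An iteration has the same order of cost as a flip-flop iteration. When all pivots are pooled, $\operatorname{Iso}(S)=(\det S)^{1/n}S^{-1}$ and the two updates coincide.

### 4.3 Convergence

Let $h\ge2$ be an upper bound on the diagonal entries of $H$. Then $h\ge\kappa$. Call $P$ *$K$-tame* if $P\preceq KI$ and all diagonal entries of $P^{-1}$ are at most $K$. The spectrum of such an $n\times n$ matrix lies in $[1/(Kn),K]$, and $|\ell_j(P)|\le\log K$ by (1).

**Lemma 4.3.**

*(a) Suppose that $\operatorname{tr}Q\ge m$, $P=XX^T$, and $X^TT_1(Q)X=\operatorname{diag}(c)$ with $c$ nonincreasing. Then*

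$$
T_1(Q)\succeq I,\qquad c_nT_1(Q)^{-1}\preceq P\preceq\operatorname{diag}(c),\qquad T_2(P)_{ii}\le hJ(P,Q).
$$

*The same holds with the two sides exchanged.*

*(b) The relaxation has a minimizer $(P^*,Q^*)$, and it is a fixed point of Algorithm 1. At this fixed point and in every iteration, the pivots of $A,B$ lie in $[1,h^2]$, and $P,Q$ are $h^2$-tame.*

*Proof.* (a) From $H\succeq I$ we get $T_1(Q)\succeq(\operatorname{tr}Q/m)I\succeq I$. Put $Z=X\operatorname{diag}(c)^{-1/2}$. Then $ZZ^T=T_1(Q)^{-1}$, which gives the lower bound on $P$.

Let $Z_k$ consist of the first $k$ columns of $Z$, and let $E_k$ project onto the first $k$ coordinates. We have $Z_k^TZ_k\preceq Z_k^TT_1(Q)Z_k=I$ and $E_kZ_k=Z_k$. Thus $Z_kZ_k^T\preceq E_k$. Because $c$ is nonincreasing, with $c_{n+1}=0$,

$$
P=\sum_k(c_k-c_{k+1})Z_kZ_k^T\preceq\operatorname{diag}(c).
$$

Consequently $T_2(P)_{ii}\le T_2(\operatorname{diag}c)_{ii}\le h\langle c\rangle=hJ(P,Q)$.

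(b) Elements of $\mathcal C_n$ have determinant at least $1$, hence trace at least $n$. Since $J\ge\operatorname{tr}P\operatorname{tr}Q/(mn)$, the feasible pairs with $J\le\kappa$ form a nonempty compact set. So a minimizer exists, and it is a fixed point by Lemma 4.2.

The minimizer and all iterates have $J\le\kappa\le h$. By (a), each matrix $A$ or $B$ is at least $I$ and has diagonal at most $h^2$. For the initial matrix $T_1(I)$ this holds directly. Their pivots and pooled pivots therefore lie in $[1,h^2]$. Applying (a) again gives $A^{-1}\preceq P\preceq h^2I$, and likewise for $Q$. ∎

To compare two pairs $(P,Q)$ and $(P',Q')$, write $P'=Xe^\Sigma X^T$ and $Q'=Ye^{\Sigma'}Y^T$. Let $(\sigma_a,w_a)$ and $(\tau_b,w'_b)$ be orthonormal eigenpairs of $\Sigma$ and $\Sigma'$. The numbers

$$
\mu_{ab}=\frac{H[Xw_a\otimes Yw'_b]}{mn\,J(P,Q)}
$$

are positive and sum to one. They satisfy

$$
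J(Xe^{s\Sigma}X^T,\,Ye^{s'\Sigma'}Y^T)=J(P,Q)\;\mathbb E_\mu e^{s\sigma+s'\tau}.\tag{5}
$$

**Theorem 4.4.** *In any basis, Algorithm 1 satisfies*

$$
\varepsilon_t:=\log\frac{J(P_t,Q_t)}{\mathrm{REL}}\le\frac{50\log^2(\kappa mn)}{t}.
$$

*Proof.* Take $h=\kappa mn$ and $\Lambda=5\log h$. Consider the pair $(P,Q)$ just after an update of $P$, and let $\varepsilon=\log(J(P,Q)/\mathrm{REL})$. Apply (5) with $(P',Q')=(P^*,Q^*)$. Tameness gives $|\sigma|,|\tau|\le\Lambda$.

By Lemmas 4.1(a) and 4.2, moving $P$ toward $P^*$ cannot decrease $J$. Thus $\mathbb E_\mu\sigma\ge0$. Jensen's inequality gives $-\varepsilon\ge\mathbb E_\mu(\sigma+\tau)$, so $\mathbb E_\mu\tau\le-\varepsilon$. In particular $\varepsilon\le\Lambda$.

The next update is at least as good as moving $Q$ toward $Q^*$ by $s=\varepsilon/\Lambda^2\le1$. By Hoeffding's lemma, the new gap satisfies

$$
\varepsilon^+\le\varepsilon+\log\mathbb E_\mu e^{s\tau}\le\varepsilon-s\varepsilon+\frac{s^2\Lambda^2}2=\varepsilon-\frac{\varepsilon^2}{2\Lambda^2}.
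$$

The same argument applies with the sides exchanged. Until the gap vanishes, each update after the first increases $1/\varepsilon$ by at least $1/(2\Lambda^2)$. There are $2t-1\ge t$ such updates. ∎

*Remark.* The theorem gives the computable certificate

$$
\mathrm{OPT}\ge J(P_t,Q_t)\exp\big(-50\log^2(\kappa mn)/t\big).
$$

The proof also shows that every fixed point solves the relaxation, since there $\mathbb E_\mu\sigma$ and $\mathbb E_\mu\tau$ are both nonnegative. If both factors at a fixed point have nonincreasing pivots, then $\ell(P)=0$ and $\ell(Q)=0$. Such a pair is an *exact* global minimizer of $\mathcal D$.

## 5 Global Optimality After a Random Rotation

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $H\succ0$ be arbitrary, rotate it, and run Algorithm 1. With probability at least $1-1/(mn)$, for all $t\ge1$,*

$$
\mathrm{REL}\le\mathrm{OPT}\le\mathcal D(A_t,B_t)\le\Big(1+(\kappa\log mn)^C\big(N^{-1/3}+t^{-1/2}\big)\Big)\mathrm{REL}.
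$$

For bounded $\kappa$ and polynomially related $m,n$, polylogarithmically many iterations therefore give $(1+o(1))\,\mathrm{OPT}$. No Fisher structure is assumed.

The idea is as follows. A fixed matrix has nearly sorted pivots after a rotation, but the optimizer depends on the rotation. We round the Lagrange multipliers to a few distinct values. The rounded problem is equivariant under rotations within each block of equal multipliers, so its optimizer has nearly sorted pivots within each block. A stability estimate transfers this to $\ell(P^*)$. Finally, a sequence that is nearly nonincreasing on a block and satisfies (4) must be nearly zero there.

For the rest of this section, put $h=4e\lceil3\log mn\rceil^2\kappa$. We write $a\lesssim b$ if $a\le(\kappa\log mn)^Cb$ for an absolute constant $C$. *Tame* means $K$-tame with $K\lesssim1$.

### 5.1 Prices and Stability

A *price vector* is a positive nonincreasing vector with average $1$ whose largest entry is at most $h^2$ times its smallest. For price vectors $p\in\mathbb R^n$ and $q\in\mathbb R^m$, define

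$$
F_{p,q}(P,Q)=\log J(P,Q)+\langle p,\ell(P)\rangle+\langle q,\ell(Q)\rangle.
$$

This is invariant under rescaling $P$ or $Q$. Accordingly, we use the seminorm $|a|_\circ=\min_{c\in\mathbb R}\langle|a-c|\rangle$. The existence statement below is known in the theory of operator scaling (Georgiou and Pavon, 2015; Franks, 2018). We need the accompanying quantitative bounds.

**Lemma 5.2.**

*(a) $F_{p,q}$ has a unique minimizer with $\operatorname{tr}P=n$ and $\operatorname{tr}Q=m$. A pair is a minimizer if and only if*

$$
X^TT_1(Q)X=J(P,Q)\operatorname{diag}(p),\qquad Y^TT_2(P)Y=J(P,Q)\operatorname{diag}(q).\tag{6}
$$

*(b) If the diagonal of $H$ is at most $h$, the normalized minimizer is tame.*

*(c) If $(P,Q)$ is a tame minimizer and $(P',Q')$ is any tame pair, then*

$$
\big(|\ell(P')-\ell(P)|_\circ+|\ell(Q')-\ell(Q)|_\circ\big)^2\lesssim F_{p,q}(P',Q')-F_{p,q}(P,Q).
$$

*Proof.* (a) On normalized pairs, $J\ge1$ and all entries of $\ell(P),\ell(Q)$ are bounded below. Some entry tends to infinity as $P$ or $Q$ becomes singular, so a minimizer exists. Differentiating along $X(I+se_je_k^T)$ for $j\le k$, and likewise for $Y$, gives (6).

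Conversely, assume (6) and compare with any $(P',Q')$ using (5). Differentiating (5) at zero gives $\mathbb E_\mu\sigma=\langle p,\operatorname{diag}\Sigma\rangle$ and $\mathbb E_\mu\tau=\langle q,\operatorname{diag}\Sigma'\rangle$. Put $\zeta=\sigma+\tau-\mathbb E_\mu(\sigma+\tau)$. Lemma 4.1(b) yields

$$
F_{p,q}(P',Q')-F_{p,q}(P,Q)\ge\log\mathbb E_\mu e^\zeta\ge0.\tag{7}
$$

Since $\mu>0$, equality forces $\sigma$ and $\tau$ to be constant. Then $P'\propto P$ and $Q'\propto Q$.

(b) At the normalized minimizer, Jensen's inequality gives

$$
-\langle p,\ell(P)\rangle\le\log\Big(\frac1n\sum_jp_jX_{jj}^2\Big)\le2\log h,
$$

and likewise for $Q$. Since $F_{p,q}(P,Q)\le F_{p,q}(I,I)=\log\kappa$, we get $J\le h^5$. Apply Lemma 4.3(a) on both sides, with $c=Jp$ and $c=Jq$. It gives $P\preceq h^7I$ and $(P^{-1})_{jj}\le T_1(Q)_{jj}/(Jp_n)\le h^3$. The same bounds hold for $Q$.

(c) Let all four matrices be $K$-tame. Then $|\zeta|\le L:=2\log(K^4mn)$. For $x\ge-L$ we have $e^x\ge1+x+x^2/(2+L)$, and for $0\le w\le L$ we have $\log(1+w)\ge w/(1+L)$. Hence

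$$
\log\mathbb E_\mu e^\zeta\ge\frac{\mathbb E_\mu\zeta^2}{(2+L)^2}.
$$

Put $\xi_a=\|Xw_a\|^2$ and $\xi'_b=\|Yw'_b\|^2$. Since $H\succeq I$, we have $\mu_{ab}\ge\xi_a\xi'_b/(mnJ)$, where $J=J(P,Q)\le\kappa K^2$. From $1/\xi_a\le w_a^T(X^TX)^{-1}w_a$ we get $\langle1/\xi\rangle\le\operatorname{tr}(P^{-1})/n\le K$. Similarly, $\langle\xi'\rangle\ge1/\langle1/\xi'\rangle\ge1/K$.

For each fixed $b$, Cauchy–Schwarz gives $\frac1n\sum_a\xi_a\zeta_{ab}^2\ge|\sigma|_\circ^2/K$. Therefore

$$
\mathbb E_\mu\zeta^2\ge\frac{|\sigma|_\circ^2}{\kappa K^4}.
$$

Lemma 4.1(c), applied to $\Sigma-cI$ for $c\in\mathbb R$, gives $|\ell(P')-\ell(P)|_\circ\le|\sigma|_\circ$. Combine these bounds with (7), and argue in the same way for $Q$. ∎

Let $(P^*,Q^*)$ minimize the relaxation, and put

$$
p^*=\bar d(T_1(Q^*))/\mathrm{REL},\qquad q^*=\bar d(T_2(P^*))/\mathrm{REL},\qquad F^*=F_{p^*,q^*}.
$$

When the diagonal of $H$ is at most $h$, Lemma 4.3(b) shows that these are price vectors and that $(P^*,Q^*)$ is a tame solution of (6). Together with (3) and (4), this gives

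$$
\min F^*=F^*(P^*,Q^*)=\log\mathrm{REL},\qquad F^*\le\log J\ \text{ on }\mathcal C_n\times\mathcal C_m.\tag{8}
$$

### 5.2 The Relaxed Optimum Has Nearly Uniform Scales

We use two facts about Haar measure, proved in Appendix B.

**Lemma 5.3.**

*(a) After rotation, the diagonal of $H$ is at most $h$ with probability at least $1-(mn)^{-2}$.*

*(b) Let $S\succ0$ be a fixed $b\times b$ matrix, and put $\kappa(S)=\operatorname{tr}S/(b\lambda_{\min}(S))$. Let $O$ be Haar distributed on $O(b)$, and let $y=\log d(O^TSO)$. Then $\mathbb Ey$ is nonincreasing. For an absolute constant $C_0$ and all $s\ge0$,*

$$
\Pr\Big(\|y-\mathbb Ey\|_1>C_0\sqrt{\kappa(S)}\,(\sqrt b+s)\Big)\le e^{-s^2}.
$$

**Proposition 5.4.** *After rotation, with probability at least $1-1/(mn)$, the diagonal of $H$ is at most $h$ and*

$$
\langle|\ell(P^*)|\rangle+\langle|\ell(Q^*)|\rangle\lesssim N^{-1/3}.
$$

*Proof.* Put $\eta=N^{-1/3}$ and $r=\lfloor2\log h/\eta\rfloor+1$. Call a price vector *coarse* if it is proportional to $(e^{\eta k_j})_j$, with nonincreasing integers $k_j\in\{0,\dots,r-1\}$. Its *blocks* are the maximal intervals on which it is constant. There are at most $((n+1)(m+1))^r\le(mn)^{2r}$ coarse pairs, and this collection does not depend on the rotation.

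*Step 1: coarse optimizers are nearly sorted on blocks.* Fix a coarse pair $(p,q)$ and a block $\mathcal B$ of $p$. Let $(\hat P,\hat Q)$ be the normalized minimizer of $F_{p,q}$. Let $S_{\mathcal B}$ be the Schur complement of $\hat P^{-1}$ on $\mathcal B$ after eliminating all earlier indices. Then $\ell(\hat P)|_{\mathcal B}=\log d(S_{\mathcal B})$.

Let $R$ be an orthogonal matrix that acts only on the coordinates in $\mathcal B$. In (3), only block endpoints $k$ have a nonzero coefficient, and conjugation by $R$ preserves the corresponding minors. So $\langle p,\ell(P)\rangle$ is invariant under conjugation by $R$. By uniqueness, replacing $O_1$ by $O_1R$ replaces the minimizer by $(R^T\hat PR,\hat Q)$. It thus replaces $S_{\mathcal B}$ by $R_{\mathcal B}^TS_{\mathcal B}R_{\mathcal B}$, and leaves $\kappa(S_{\mathcal B})$ unchanged.

Now take $R_{\mathcal B}$ Haar distributed and independent of $(O_1,O_2)$. The pair $(O_1R,O_2)$ has the same law as $(O_1,O_2)$. Condition on $(O_1,O_2)$ and apply Lemma 5.3(b). We conclude that, except with probability $e^{-s^2}$, the vector $\ell(\hat P)|_{\mathcal B}$ is within $\|\cdot\|_1$-distance

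$$
C_0\sqrt{\kappa(S_{\mathcal B})}\,\big(\sqrt{|\mathcal B|}+s\big)
$$

of a nonincreasing vector. The same holds for the blocks of $q$.

Take $s^2=4r\log mn$. The total failure probability over all coarse pairs and blocks is at most $2r(mn)^{-2r}\le1/(2mn)$. Assume from now on that none of these failures occurs, and that the event of Lemma 5.3(a) holds.

By Lemma 5.2(b), $\hat P$ is $K$-tame with $K\lesssim1$. Hence $S_{\mathcal B}\succeq I/K$, its diagonal is at most $K$, and $\kappa(S_{\mathcal B})\le K^2$. Summing over the at most $r$ blocks, we obtain for every coarse pair a vector $z$ that is nonincreasing on each block of $p$ and satisfies

$$
\langle|\ell(\hat P)-z|\rangle\lesssim\sqrt{r/n}+rs/n\lesssim N^{-1/3}.\tag{9}
$$

*Step 2: rounding the true prices.* The pooled pivots at the relaxed optimum lie in $[1,h^2]$. Round their logarithms down to multiples of $\eta$ and normalize. This gives a coarse pair $(p,q)$ with $\|p-p^*\|_\infty,\|q-q^*\|_\infty\lesssim\eta$. Let $(\hat P,\hat Q)$ be its normalized minimizer, and put

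$$
\rho=|\ell(\hat P)-\ell(P^*)|_\circ+|\ell(\hat Q)-\ell(Q^*)|_\circ.
$$

Apply Lemma 5.2(c) to $F^*$, and add the nonnegative quantity $F_{p,q}(P^*,Q^*)-F_{p,q}(\hat P,\hat Q)$. The terms $\log J$ cancel, leaving

$$
\rho^2\lesssim\langle p^*-p,\ \ell(\hat P)-\ell(P^*)\rangle+\langle q^*-q,\ \ell(\hat Q)-\ell(Q^*)\rangle\lesssim\eta\rho.
$$

The last step uses that $p^*-p$ and $q^*-q$ have average zero. So $\rho\lesssim\eta$. After adding a suitable constant to the vector $z$ in (9),

$$
\langle|\ell(P^*)-z|\rangle\lesssim N^{-1/3}.\tag{10}
$$

*Step 3: sortedness and feasibility force small scales.* A block of $p$ ends only at $n$ or where $p^*$ strictly decreases. Let $y$ be the restriction of $\ell(P^*)$ to a block. By (4), its partial sums are nonpositive and its total is zero.

Restrict $z$ to the same block, and put $\omega_j=1$ if $z_j>0$ and $\omega_j=-1$ otherwise. Since $z$ is nonincreasing, the indices with $\omega_j=1$ form an initial segment. Thus $\sum_j\omega_jy_j$ is twice a partial sum of $y$, and is nonpositive. It follows that

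$$
\|z\|_1=\sum_j\omega_jz_j\le\sum_j\omega_j(z_j-y_j)\le\|z-y\|_1.
$$

Hence $\|y\|_1\le2\|z-y\|_1$. Summing over blocks and using (10) proves the bound for $P^*$. The proof for $Q^*$ is identical. ∎

### 5.3 Returning to the Uniform Grid

*Proof of Theorem 5.1.* Work on the event of Proposition 5.4. Write $P_t=XX^T$, $Q_t=YY^T$, $a=\ell(P_t)$ and $b=\ell(Q_t)$. By (8), $F^*(P_t,Q_t)-\min F^*\le\varepsilon_t$.

The vectors $a,b,\ell(P^*),\ell(Q^*)$ have average zero by (4). For any vector $y$ of average zero, $\langle|y|\rangle\le2|y|_\circ$. Lemma 5.2(c) and Proposition 5.4 therefore give

$$
\langle|a|\rangle+\langle|b|\rangle\lesssim N^{-1/3}+\sqrt{\varepsilon_t}.\tag{11}
$$

Define a probability distribution by $\nu_{ji}=H[Xe_j\otimes Ye_i]/(mnJ(P_t,Q_t))$, with marginals $\nu^{(1)},\nu^{(2)}$. We have $U_{A_t}=X\operatorname{diag}(e^{a/2})$ and $U_{B_t}=Y\operatorname{diag}(e^{b/2})$. Since $|a_j|,|b_i|\le2\log h$,

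$$
\frac{\mathcal D(A_t,B_t)}{J(P_t,Q_t)}=\sum_{j,i}\nu_{ji}e^{a_j+b_i}\le1+h^4\Big(\sum_j\nu^{(1)}_j|a_j|+\sum_i\nu^{(2)}_i|b_i|\Big).\tag{12}
$$

To control $\nu^{(1)}$, multiply column $j$ of $X$ by $(p_j^*/(n\nu_j^{(1)}))^{1/2}$. This leaves $J$ unchanged and decreases $F^*$ by $D_{\mathrm{KL}}(p^*/n\,\|\,\nu^{(1)})$. That divergence is therefore at most $\varepsilon_t$. Pinsker's inequality gives $\|\nu^{(1)}-p^*/n\|_1\le\sqrt{2\varepsilon_t}$, and so

$$
\sum_j\nu_j^{(1)}|a_j|\le h^2\langle|a|\rangle+2\log h\,\sqrt{2\varepsilon_t}.
$$

The analogous bound holds for $b$. Insert these bounds and (11) into (12). Finally, $J(P_t,Q_t)=e^{\varepsilon_t}\mathrm{REL}\le(1+\kappa\varepsilon_t)\mathrm{REL}$ because $e^{\varepsilon_t}\le\kappa$, and $\varepsilon_t\lesssim1/t$ by Theorem 4.4. ∎

## 6 Comparison with Earlier Hessian Approximations

The three iterations differ only in the matrix passed to the other side.

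| Name | Update of $A$ | Objective | Can exceed $\mathrm{OPT}$ after rotation by |
|---|---|---|---|
| Frobenius | $T_1(B)$ | $\lVert H-A\otimes B\rVert_F$ | a factor $\Omega(\kappa)$ |
| FlipFlop | $T_1(B^{-1})$ | waterfilling distortion | a factor $\Omega(\sqrt\kappa)$ |
| Isotonic FlipFlop | $T_1(\operatorname{Iso}(B))$ | relaxed uniform-grid distortion | at most a factor $1+o(1)$ |

Fix a rational $\theta\in(0,1/4]$, and let $m=n\to\infty$ with $\theta n$ an integer. Let $\Pi_1,\Pi_2$ project onto mutually orthogonal subspaces of dimension $\theta n$. Put $\Pi=\Pi_1+\Pi_2$ and $M=(2\theta)^{-4}$, and define

$$
H_1=I+M\,\Pi_1\otimes\Pi,\qquad H_2=I+M\,\Pi_1\otimes\Pi_1+\tfrac M2\,\Pi_2\otimes\Pi_2.
$$

Their parameters are $\kappa_1=1+2M\theta^2$ and $\kappa_2=1+\frac32M\theta^2$. Both tend to infinity as $\theta\to0$.

**Proposition 6.1.** *After rotation, the following hold with probability tending to one. Both Hessians have $\mathrm{OPT}\le26$. The FlipFlop factors of $H_1$ have $\mathcal D\ge\sqrt{\kappa_1-1}/12$. The Frobenius factors of $H_2$ have $\mathcal D\ge(\kappa_2-1)/12$.*

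*Proof.* *The optimum.* Both Hessians are at most $S\otimes S$, where $S=I+(2\theta)^{-2}\Pi$. So $\mathrm{OPT}\le\langle d(O_1^TSO_1)\rangle\langle d(O_2^TSO_2)\rangle$.

Let $r=2\theta n$. Every pivot has mean at most $1+1/(2\theta)$, by (1). For $j\ge2r+2$, represent the kernel of the rotated $\Pi$ as the kernel of an $r\times n$ standard Gaussian matrix $\Gamma$. Use the kernel vector $u=e_j-\Gamma_{<j}^{+}\Gamma e_j$ in (1), where $\Gamma_{<j}$ consists of the first $j-1$ columns. The inverse Wishart mean gives

$$
\mathbb Ed_j\le\mathbb E\|u\|^2=1+\frac r{j-r-2}\le2.
$$

Thus $\mathbb E\langle d\rangle\le2+(2r+1)/r\le5$. The pivots are bounded uniformly in $n$, so Lemma 5.3(b) gives $\langle d\rangle\le5+o(1)$ in probability.

*FlipFlop.* Up to scale and rotation, the fixed-point equations give $A=I+\alpha\Pi_1$ and $B=I+\beta\Pi$, where $\alpha,\beta>0$ and

$$
\beta(1+\alpha(1-\theta))=M\theta,\qquad\alpha(1+\beta(1-2\theta))=2M\theta.
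$$

These imply $\beta=\alpha/(2+\alpha)<1$. Since $B\succeq I$, we have $U_BU_B^T\succeq B^{-1}\succeq I/2$. Therefore $\mathcal D\ge M\theta\,\|\Pi_1O_1U_A\|_F^2/n$.

Let $o_j$ be the columns of $O_1$. Column $j$ of $\Pi_1O_1U_A$ is at least as long as the projection of $o_j$ onto $\operatorname{range}(\Pi_1)\cap\{o_1,\dots,o_{j-1}\}^\perp$. The squared length of this projection lies in $[0,1]$. Given $o_1,\dots,o_{j-1}$, its mean is at least $(\theta n-j+1)/n$. Summing over $j\le\theta n$ and applying Azuma's inequality gives $\|\Pi_1O_1U_A\|_F^2/n\ge\theta^2/2-o(1)$ in probability. This is the one-sided outlier cost also found by Li (2026). It remains to note that

$$
\frac{M\theta^3}2=\frac{\sqrt{8(\kappa_1-1)}}{32}>\frac{\sqrt{\kappa_1-1}}{12}.
$$

*Frobenius.* For the unrotated $H_2$, the map $T_1=T_2$ is self-adjoint and positive semidefinite for the Frobenius inner product. The optimal factors are proportional to its top eigenvector $A$. Testing on $\Pi_1$ shows that the top eigenvalue satisfies $\lambda>M\theta$.

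The eigenvector equation shows that, after scaling, $A$ equals $1$ on $\ker\Pi$, equals $\lambda/(\lambda-M\theta)$ on the range of $\Pi_1$, and equals $\lambda/(\lambda-M\theta/2)<2$ on the range of $\Pi_2$. In particular $A\succeq I$, so $U_AU_A^T\succeq A^{-1}$ in every rotated basis. The term $\Pi_2\otimes\Pi_2$ alone then contributes at least $\frac M2(\theta/2)^2=(\kappa_2-1)/12$. ∎

## Appendix A: Limitations

The objective is the high-rate distortion on an unclipped grid, and the algorithm is analyzed in exact arithmetic. Damping is applied to $H$ itself, which adds a multiple of $\operatorname{tr}(Q)I$ to $T_1(Q)$.

Theorem 5.1 uses the full invariance of Haar measure. We do not prove it for randomized Hadamard transforms, although the certificate following Theorem 4.4 applies to them. The exponents have not been optimized, and the a priori bound is not numerically informative at present layer sizes.

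We report no experiments. The separations in Section 6 are worst-case statements, and the gain on trained networks may be much smaller.

## Appendix B: Technical Details

*Proof of Lemma 5.3(a).* Let $u$ be uniform on the unit sphere of $\mathbb R^n$, and let $k\ge1$ be an integer. Then $\mathbb Eu_1^{2k}\le(2k/n)^k$. For $S\succeq0$, diagonalization and Minkowski's inequality give $\|u^TSu\|_{L^k}\le2k\operatorname{tr}S/n$.

A diagonal entry of the rotated Hessian has the law of $H[u\otimes v]$, with independent uniform unit vectors $u,v$. Applying the preceding bound in $u$ and then in $v$ gives $\|H[u\otimes v]\|_{L^k}\le4k^2\kappa$. For $k=\lceil3\log mn\rceil$, Markov's inequality shows that the entry exceeds $h$ with probability at most $e^{-k}\le(mn)^{-3}$. A union bound over the $mn$ entries finishes the proof. ∎

*Proof of Lemma 5.3(b).* The monotonicity is familiar from the theory of Lyapunov exponents (Newman, 1986). Exchanging columns $j$ and $j+1$ of $O$ preserves its law. By (1), the new $j$th pivot is at least the old $(j+1)$st. Hence $\mathbb Ey_j\ge\mathbb Ey_{j+1}$.

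The tail bound is trivial for $b=1$. For $b\ge2$ we may take $O\in SO(b)$, since changing the sign of a column leaves the pivots unchanged. With the Frobenius Riemannian metric, $SO(b)$ satisfies a logarithmic Sobolev inequality with constant $O(1/b)$; see Meckes (2019, Chapter 5), the case $b=2$ being the circle. We use its two standard consequences:

$$
\operatorname{Var}f\le\frac Cb\,\mathbb E\|\nabla f\|^2,\qquad
\Pr(f>\mathbb Ef+t)\le\exp\Big(-\frac{bt^2}{C\operatorname{Lip}(f)^2}\Big).
$$

Put $\tilde S=O^TSO$ and $Z=U_{\tilde S}\operatorname{diag}(d(\tilde S))^{-1/2}$, with columns $z_j$. Since $ZZ^T=\tilde S^{-1}$,

$$
\|Z\|_{\mathrm{op}}^2=1/\lambda_{\min}(S),\qquad\|\tilde SZ\|_F^2=\operatorname{tr}S.
$$

Differentiate (1) along $Oe^{t\Omega}$, with $\Omega$ skew-symmetric. The derivative of the minimizer does not contribute, so $\dot y_j=2(\tilde Sz_j)^T\Omega z_j$. Consequently,

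$$
\sum_j\|\nabla y_j\|^2\le4\sum_j\|\tilde Sz_j\|^2\|z_j\|^2\le4b\,\kappa(S).
$$

The variance inequality and Cauchy–Schwarz give $\mathbb E\|y-\mathbb Ey\|_1\le2\sqrt{Cb\,\kappa(S)}$. Moreover, for every sign vector $\omega$,

$$
\Big\|\nabla\sum_j\omega_jy_j\Big\|\le2\|\tilde SZ\operatorname{diag}(\omega)Z^T\|_F\le2\sqrt{b\,\kappa(S)}.
$$

Thus $\|y-\mathbb Ey\|_1=\max_\omega\sum_j\omega_j(y_j-\mathbb Ey_j)$ is $2\sqrt{b\,\kappa(S)}$-Lipschitz. The tail inequality gives the claim with $C_0=2\sqrt C$. ∎
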